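# THE AVERAGE NUMBER OF ITERATIONS OF THE SIGN ACCORD ALGORITHM ON GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohn's sign accord algorithm for $Ax+B|x|=b$ is exponential in the worst case, but was observed to need about $0.11n$ iterations on random data. We determine the order of its mean iteration count, capped at $n^2$, when $B/\varepsilon$ and $b$ have independent standard normal entries. Suppose that $\tau=\varepsilon\|A^{-1}\|_F$ lies between $1/n$ and a constant below $1$, and that $A$ has bounded condition number (weaker conditions suffice). Then the algorithm finds a solution with probability $1-O(n^{-3/2})$, and the mean has the exact order $\tau n+\tau^3n^{3/2}$. If $A$ is also standard Gaussian and $n^{-3/2}\ll\varepsilon\ll(n\log n)^{-1/2}$, the algorithm succeeds with probability tending to one, and for most $A$ the mean has order $\varepsilon n^{3/2}+\varepsilon^3n^3$. In the part of this range where $\varepsilon\gg1/n$, Rohn's regularity condition fails with probability tending to one.

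## 1. Introduction

Our subject is the absolute value equation

$$Ax+B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\ b\in\mathbb R^n, \tag{1.1}$$

and the *sign accord algorithm* proposed for it by Rohn [11]. For a $\pm1$-vector $z$, put $T_z=\operatorname{diag}(z)$ and $x(z)=(A+BT_z)^{-1}b$. Say that an index $k$ is *in discord* if $z_kx_k(z)<0$. The algorithm starts from $z=\operatorname{sgn}(A^{-1}b)$. It repeatedly selects the least index in discord and reverses that entry of $z$. When no discord remains, $x(z)$ solves (1.1).

The algorithm gives up, declaring the interval matrix $[A-|B|,A+|B|]$ singular, in three cases:

- $A$ or the initial matrix $A+BT_z$ is singular;
- a reversal would make $\det(A+BT_z)$ vanish or change sign;
- some index $k$ is selected more than $2^{n-k}$ times.

Rohn proved that none of these occurs if the interval matrix is regular. He also reported that on random data the algorithm usually finds a solution, in about $0.11n$ iterations.

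The selection rule is Murty's least-index rule [10]. Chen and Xia [4] showed that it can take $2^{n-1}-1$ iterations even if $A=I$ and $B$ is arbitrarily small. For a different rule they obtained a linear bound when $\|A^{-1}B\|_\infty$ is at most a constant below $1$. Polynomial bounds for the least-index rule are known for K-matrices and for Morris's examples [6]. The probabilistic analyses of Adler and Megiddo [1], Todd [14], and Spielman and Teng [13] concern parametric rules, whose bases can be described without reference to the history of the run. We know of no earlier analysis of the sign accord algorithm on Gaussian data.

Our main result, Theorem 3.1, gives matching upper and lower bounds for Gaussian $B$ and a fixed $A$ satisfying (3.1). For example, let $A=I$, let $b$ be Gaussian, and let the entries of $B$ have variance $\tau^2/n$ with fixed $\tau\in(0,1)$. Then the capped mean number of iterations has order $n^{3/2}$, so it is polynomial but not linear. The theorem assumes neither regularity nor $\|A^{-1}B\|<1$. Section 2 collects the probabilistic tools. Section 4 treats Gaussian $A$, and Section 5 returns to Rohn's experiment.

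We use the following notation. The number of selections made by the algorithm is $N$, and $\bar N=\min(N,n^2)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a matrix or vector $M$, $M_J$ consists of the rows indexed by $J$. A matrix or vector is called *Gaussian* if its entries are independent and standard normal. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

## 2. Auxiliary results

Throughout, $G$ is a Gaussian $n\times n$ matrix. We need three published results. For fixed $K,M\in\mathbb R^{n\times n}$, Gaussian $\Gamma\in\mathbb R^{n\times k}$ and $t>0$,

$$\mathbb P\big(\|K\Gamma\|>\|K\|_F+(\sqrt k+t)\|K\|\big)\le e^{-t^2/2}, \tag{2.1}$$

$$\mathbb P\big(\|(M+G)^{-1}\|\ge t\big)\le 2.35\sqrt n/t; \tag{2.2}$$

see [8, Propositions 10.1 and 10.3] and [12, Theorem 3.3].

The third is the Kac–Rice formula [2, Theorems 6.2 and 6.4]. Let $\mathcal X\subseteq\mathbb R^d$ be open, and let $Z(X)\in\mathbb R^d$ be affine in $X$ and affine in $G$. Suppose that $Z(X)$ has a density $p_X$ for each $X\in\mathcal X$, and that the derivative $Z'$ is almost surely nonsingular. Then for Borel $f\ge0$,

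$$\mathbb E\sum_{X\in\mathcal X,\ Z(X)=0}f(X,G)=\int_{\mathcal X}\mathbb E\big[f(X,G)\,|\det Z'|\ \big|\ Z(X)=0\big]\,p_X(0)\,dX. \tag{2.3}$$

The formula extends from continuous to Borel weights because both sides define measures in $(X,G)$.

Part (i) of the next proposition comes from a known duality for real Gaussian matrices [7], [9]. We include a derivation.

**PROPOSITION 2.1.**

(i) *If $\|K\|_F<1$ and $p$ is even, then $\mathbb E\det(I-KG)^p\le(1-\|K\|_F^2)^{-p(p-1)/2}$.*

(ii) *Fix $\theta<1$. If $\|K_i\|_F\le\theta$ and $\|K_i\|\to0$ for $i=1,2$, then $\mathbb E\det(I-K_1G)\det(I-K_2G)\ge\frac12-o(1)$.*

*Proof.* (i) By orthogonal invariance we may take $K=-\operatorname{diag}(\sigma_i)$ with $\sigma_i\ge0$. Consider the exterior algebra with generators $e_{ja}$, $j\le n$, $a\le p$. Up to sign, $\det(I-KG)^p$ is the top coefficient of

$$\prod_i\prod_a\Big(e_{ia}+\sigma_i\sum_jG_{ij}e_{ja}\Big).$$

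Put $W_{ab}=\sum_je_{ja}e_{jb}$. The rows of $G$ are independent, and by Wick's formula the $i$th factor has mean

$$\sum_S\pm\,\sigma_i^{|S|}\operatorname{Pf}(W_{SS})\prod_{a\notin S}e_{ia},$$

where $S$ runs over the even subsets of $\{1,\dots,p\}$.

Let $\Omega$ be antisymmetric, with independent standard complex normal entries above the diagonal. Every polynomial $f$ satisfies $f(W)=\mathbb E[f(\Omega)\exp\sum_{a<b}\bar\Omega_{ab}W_{ab}]$, and the exponential equals $\prod_j\sum_S\operatorname{Pf}(\bar\Omega_{SS})\prod_{a\in S}e_{ja}$. Taking top coefficients gives

$$\mathbb E\det(I-KG)^p\le\mathbb E\prod_i\sum_S\sigma_i^{|S|}|\operatorname{Pf}\Omega_{SS}|^2.$$

The inner sum is the squared norm of $\exp(\sigma_i\omega)$, where $\omega$ is the 2-form with coefficients $\Omega_{ab}$. In a suitable unitary basis, $\omega=\sum_k\mu_kf_{2k-1}\wedge f_{2k}$ with $\mu_k\ge0$. The inner sum is therefore

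$$\prod_k(1+\sigma_i^2\mu_k^2)\le\exp\Big(\sigma_i^2\sum_{a<b}|\Omega_{ab}|^2\Big).$$

Now use $\mathbb Ee^{s|\Omega_{ab}|^2}=1/(1-s)$.

(ii) Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. By the Cauchy–Binet formula, the mean in question is $\int_0^\infty e^{-t}\det(I+tM)\,dt$ with $M=K_1K_2^T$. The moduli of the eigenvalues of $M$ have sum at most $\theta^2$ and maximum $o(1)$. By dominated convergence, the integral is $(1-\operatorname{tr}M)^{-1}+o(1)$. $\square$

**Definition.** A *query space* of $G$ is the span of vectors $v_1,\dots,v_\ell$, where $\ell=O(\log n)$ is nonrandom and each $v_t$ is a measurable function of $Gv_1,\dots,Gv_{t-1}$.

The conditioning argument in part (i) below is standard; see Bolthausen [3].

**PROPOSITION 2.2.** *Fix $\theta<1$, and let $\|K\|_F\le\theta$ and $\|K\|\sqrt{\log n}\to0$.*

(i) *A query space $W$ lies in the range of a matrix $Q'$ with $\ell$ orthonormal columns such that $GQ'$ is Gaussian. With probability $1-O(n^{-50})$, we have $\|KGv\|\le(\|K\|_F+o(1))\|v\|$ for all $v\in W$.*

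(ii) *Fix $a\in\mathbb R^n$ and put $v=(I-KG)^{-1}a$. For a suitable $\ell=O(\log n)$, the query space $W=\operatorname{span}\{(KG)^ta:0\le t<\ell\}$ satisfies $\operatorname{dist}(v,W)\le n^{-100}\|v\|$ with probability $1-O(n^{-50})$.*

*Proof.* (i) Orthonormalize the $v_t$ successively, inserting a new direction whenever $v_t$ supplies none. Given the products with the earlier columns, $G$ remains Gaussian on their orthogonal complement. Hence $GQ'$ is Gaussian. Apply (2.1) with $t=10\sqrt{\log n}$.

(ii) The following bounds hold with the stated probability. By (i), $\|(KG)^\ell a\|\le n^{-154}\|a\|$ for a suitable $\ell=O(\log n)$. By (2.1), $\|G\|\le n-1$, so $\|a\|\le n\|v\|$. By (2.2) and the identity $(I-KG)^{-1}=I+(K^{-1}-G)^{-1}G$, we have $\|(I-KG)^{-1}\|\le n^{53}$. This last estimate extends to singular $K$ by passage to the limit. It remains to note that

$$v-\sum_{t<\ell}(KG)^ta=(I-KG)^{-1}(KG)^\ell a.\qquad\square$$

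## 3. The number of iterations

The hypothesis on $A$ says that, on average, six rows of $A^{-1}$ are well conditioned and of typical length.

**Definition.** Let $A$ be nonsingular and put $\eta=\|A^{-1}\|_F/\sqrt n$. For a nonempty index set $J$, let $\kappa_J\ge1$ be the least number such that all $|J|$ singular values of $(A^{-1})_J$ lie in $[\eta/\kappa_J,\eta\kappa_J]$. Put

$$\kappa(A)=\Big(\binom n6^{-1}\sum_{|J|=6}\kappa_J^{60}\Big)^{1/60}.$$

**THEOREM 3.1.** *For each $\tau_0\in(0,1)$ and $L\ge1$ there are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $A$ be nonsingular, let $B=\varepsilon G$, and put $\tau=\varepsilon\|A^{-1}\|_F$. Suppose that*

$$1/n\le\tau\le\tau_0,\qquad\kappa(A)\le L,\qquad\varepsilon\|A^{-1}\|\le\gamma/\sqrt{\log n}. \tag{3.1}$$

*Then the following hold, with constants depending only on $\tau_0$ and $L$.*

(i) *For each fixed $b$ such that $A^{-1}b$ has no zero entry, the sign accord algorithm finds a solution of (1.1) with probability $1-O(n^{-3/2})$, and $\mathbb E\bar N\lesssim n+\tau n^{3/2}$.*

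(ii) *For some such $b$, $\mathbb E\bar N\gtrsim n+\tau n^{3/2}$.*

(iii) *If $b$ is Gaussian and independent of $G$, then $\mathbb E\bar N\asymp\tau n+\tau^3n^{3/2}$.*

**Comment 1.** We have $\kappa(A)\le\|A\|\|A^{-1}\|$. If this condition number is at most $L$, then $\varepsilon\|A^{-1}\|\le L\tau/\sqrt n$, so for large $n$ only the first condition in (3.1) remains. The cap in $\bar N$ is there because on the exceptional event we have only the exponential worst-case bound.

**Comment 2.** The exponent has a simple heuristic explanation. Take $A=I$ and fixed $\tau$, and scale the entries of $x$ to order one. A reversal at an entry of size $s$ moves the other entries by about $s/\sqrt n$. It thus creates about $s\sqrt n$ discords of that smaller size, and the algorithm repairs those of lower index before it moves on. Successive generations should contain

$$n,\quad n^{3/2},\quad n^{3/2},\quad n,\quad 1,\quad n^{-3/2}$$

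reversals. The proof describes each iteration by its short line of ancestors and counts these lines by (2.3).

*Proof.* We proceed in nine parts.

**1. Normalization.** It suffices to treat sequences of instances with $n\to\infty$ and $\varepsilon\|A^{-1}\|\sqrt{\log n}\to0$, since counterexamples for every $\gamma$ and $n_0$ would form such a sequence. Unless stated otherwise, $b$ is fixed as in (i). Put

$$H=-\varepsilon A^{-1},\quad c=A^{-1}b,\quad h=\tau/\sqrt n,\quad\theta=(1+\tau_0)/2,\quad U=\lceil10\sqrt{\log n}\rceil.$$

Then $x(z)$ solves $x=c+HGT_zx$, and $n^{-3/2}\le h\le n^{-1/2}$.

Let $\Pi_J$ be the orthogonal projector onto the row space of $H_J$. Since $\kappa_J$ increases with $J$, the mean of $\kappa_J^{60}$ over the sets of any size $m\le6$ is at most $L^{60}$. In particular, $\kappa_J\le Ln^{1/10}$ for these sets.

For an index $k$ and a sign vector $w$, define $\psi_{k,w}(x)_i=|x_i|$ for $i<k$ and $\psi_{k,w}(x)_i=w_ix_i$ for $i\ge k$. This map preserves norms and is nonexpansive.

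**2. Chains.** Let $J=\{j_1>\dots>j_m\}$ with $0\le m\le6$, and let $X=(x^1,\dots,x^m)\in\mathbb R^{n\times m}$. Put $x^0=c$, $y^0=0$ and $w^0=\operatorname{sgn}c$. For $l=1,\dots,m$ define the following.

- The sign vector $z^l$ agrees with $\operatorname{sgn}x^l$ below $j_l$, and with $w^{l-1}$ from $j_l$ on.
- The vector $w^l$ is $z^l$ with entry $j_l$ reversed.
- Finally, $\psi_l=\psi_{j_l,w^{l-1}}$ and $y^l=T_{z^l}x^l=\psi_l(x^l)$.

Call $X$ a *$J$-chain*, of length $m$, if it has no zero entry, the vectors $y^1,\dots,y^m$ are independent, and

$$x^l=c+HGy^l\qquad(1\le l\le m), \tag{3.2}$$

$$x^{l-1}_{j_l}\,x^l_{j_l}<0\qquad(1\le l\le m), \tag{3.3}$$

$$\|HGv\|<\theta\|v\|\qquad(0\ne v\in\operatorname{span}(y^1,\dots,y^m)). \tag{3.4}$$

Conditions (3.2) and (3.3) say that $x^l=x(z^l)$ and that $j_l$ is the least index in discord at $z^l$. There is exactly one chain of length zero.

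**3. Gaussian coordinates for chains.** Let $\Gamma=(g_1,\dots,g_m)$ satisfy $\|H\Gamma\|<\theta$, and write $\Gamma_l=(g_1,\dots,g_l)$. We construct a tuple $X$ from $\Gamma$.

Suppose that $x^1,\dots,x^{l-1}$ have been constructed and that $y^1,\dots,y^{l-1}$ are independent. Let $q_1,\dots,q_{l-1}$ be their Gram–Schmidt basis, and let $P_{l-1}$ project onto their span. The map

$$a_l(x)=\big(q_1^T\psi_l(x),\dots,q_{l-1}^T\psi_l(x),\ \|(I-P_{l-1})\psi_l(x)\|\big)^T$$

is nonexpansive. Hence

$$x^l=c+H\Gamma_l\,a_l(x^l) \tag{3.5}$$

has exactly one solution. Let $r_l$ be the last entry of $a_l(x^l)$. If $r_l>0$, the construction continues.

Let $\mathcal G_J$ be the set of those $\Gamma$ for which all $r_l$ are positive, $X$ has no zero entry, and (3.3) holds. Since $r_l>0$, equation (3.5) recovers $g_l$ smoothly from $x^1,\dots,x^l$. Thus $\mathcal G_J$ is in bijection with an open set $\mathcal X_J$ of tuples. With $Q=(q_1,\dots,q_m)$, a tuple $X$ is a $J$-chain exactly when $X\in\mathcal X_J$ and $GQ=\Gamma$.

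Within each orthant, apply (2.3) on $\mathcal X_J$ to $Z(X)=(x^l-c-HGT_{z^l}x^l)_{l\le m}$. If $\varphi$ denotes the standard Gaussian density, then

$$p_X(0)=\varphi(\Gamma)\,|\det H|^{-m}\prod_lr_l^{-n}.$$

The derivative of $X\mapsto\Gamma$ is block triangular. Differentiating (3.5) shows that its determinant has modulus

$$|\det H|^{-m}\prod_lr_l^{-n}\,\big|\det\big(I-H\Gamma_l\,a_l'(x^l)\big)\big|.$$

Each matrix $H\Gamma_la_l'(x^l)$ has rank at most $6$ and norm below $\theta$, so the last determinants are $\asymp1$. Changing variables gives

$$\mathbb E\sum_{J\text{-chains }X}f(X,G)\asymp\mathbb E\big[1_{\mathcal G_J}(\Gamma)\,f(X,G^*)\,\Delta\big].$$

On the right, $\Gamma$ and $\tilde G$ are independent and Gaussian, $X$ is constructed from $\Gamma$, and

$$G^*=\Gamma Q^T+\tilde G(I-P_m),\qquad\Delta=\prod_l|\det(I-T_{z^l}HG^*)|.$$

For a sign vector $z$, put $R_z=(I-T_zH\Gamma Q^T)^{-1}$ and $K_z=(I-P_m)R_zT_zH$. The matrix $R_z-I$ has bounded rank and norm, and $\det R_z\asymp1$. Therefore

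$$\|K_z\|\lesssim\|H\|,\qquad\|K_z\|_F\le\tau+o(1),\qquad\det(I-T_zHG^*)=\frac{\det(I-K_z\tilde G)}{\det R_z}.$$

Proposition 2.1(i) and Hölder's inequality give $\mathbb E[\Delta^2\mid\Gamma]\lesssim1$. For $m\le2$, Proposition 2.1(ii) gives $\mathbb E[\Delta\mid\Gamma]\gtrsim1$. Hence, for Borel $\mathcal G\subseteq\mathcal G_J$,

$$\mathbb E\,\#\{J\text{-chains with }\Gamma\in\mathcal G\}\lesssim\mathbb P(\Gamma\in\mathcal G),\quad\text{with }\asymp\text{ if }m\le2. \tag{3.6}$$

By the Cauchy–Schwarz inequality, every Borel set $\mathcal S$ also satisfies

$$\mathbb E\,\#\{J\text{-chains with }(X,G)\in\mathcal S\}\lesssim\mathbb P\big(\Gamma\in\mathcal G_J,\ (X,G^*)\in\mathcal S\big)^{1/2}. \tag{3.7}$$

**4. Deterministic estimates.** This part concerns the construction (3.5).

*4.1. Sizes.* Suppose that $\|\Pi_J\Gamma\|_F\le u$ with $1\le u\le U$. Put $\mu=\kappa_Jhu=o(1)$, so that $\|H_J\Gamma\|\le\mu$. Write $d_l=\|y^l-y^{l-1}\|$, $s_l=|x^l_{j_l}|$ and $s_0=\|c\|$. By (3.5),

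$$x^l-x^{l-1}=H\Gamma_l\beta_l,\quad\text{where }\beta_l\text{ has norm }d_l\text{ and last entry }r_l. \tag{3.8}$$

We claim that if (3.3) holds at the levels before $l$, then

$$r_l\asymp d_l\asymp s_{l-1}. \tag{3.9}$$

For $l=1$ we have $r_1=d_1=\|x^1\|$, which by (3.8) lies between $\|c\|/2$ and $\|c\|/(1-\theta)$.

Suppose that (3.9) and (3.3) hold up to level $l$. For $t\le l$, (3.3) and (3.8) show that both $s_t$ and $|x^{t-1}_{j_t}|$ are at most $\mu d_t$. Thus each of $d_2,\dots,d_l$ is $O(\mu)$ times its predecessor. Summing increments, we get

$$s_l\le\mu d_l,\qquad|x^t_{j_l}|\le2\mu d_{t+1}\quad(0\le t<l). \tag{3.10}$$

Now let $l<m$. For $i\ne j_l$, the definitions give $|y^{l+1}_i-y^l_i|\le|x^{l+1}_i-x^l_i|$. For $i=j_l$, the left side is $|x^{l+1}_i+x^l_i|$, which differs from $2s_l$ by at most $|x^{l+1}_i-x^l_i|$. Hence $d_{l+1}\le\theta d_{l+1}+2s_l$, so $r_{l+1}\le d_{l+1}\lesssim s_l$.

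For the reverse bound, consider the unit vectors $(y^t-y^{t-1})/d_t$ with $t\le l$. Their Gram determinant is $\prod_t(r_t/d_t)^2\gtrsim1$. Their entries at $j_l$ are $O(\mu)$: for $t\ge2$ use the entrywise inequality above, and for $t=1$ use $|x^1_{j_l}|\le|c_{j_l}|+\mu d_1\le3\mu d_1$. It follows that $\|P_le_{j_l}\|\lesssim\mu$, where $e_j$ is the $j$th unit vector. Therefore

$$r_{l+1}\ge|e_{j_l}^T(I-P_l)(y^{l+1}-y^l)|\ge2s_l-O(\mu)d_{l+1}\ge s_l.$$

This proves (3.9), with constants independent of $u$ and $J$.

*4.2. Dependence on one column.* Let $S$ be an index set with $1\le|S|\le6$. Consider two matrices $\Gamma_l,\tilde\Gamma_l$ to which the construction applies, with $\|\Pi_S\Gamma_l\|,\|\Pi_S\tilde\Gamma_l\|\le U$. Suppose that they differ only in the last column, by a vector $\xi$ in the range of $\Pi_S$. Then

$$x^l-\tilde x^l=r_lH\xi+H\tilde\Gamma_l\big(a_l(x^l)-a_l(\tilde x^l)\big).$$

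This first gives $\|x^l-\tilde x^l\|\lesssim r_l\|H\|\|\xi\|$. It then gives $(x^l-\tilde x^l)_S=r_lH_S(\xi+\rho)$, where $\rho$ lies in the range of $\Pi_S$ and $\|\rho\|\lesssim U\|H\|\|\xi\|=o(1)\|\xi\|$. Thus

$$\frac{r_lh}{2\kappa_S}\|\xi\|\le\|(x^l-\tilde x^l)_S\|\le2r_lh\kappa_S\|\xi\|. \tag{3.11}$$

Labelling the two matrices so that $r_l\ge\tilde r_l$, we obtain the following statement.

$(*)$ *Fix $\Gamma_{l-1}$ and $(I-\Pi_S)g_l$. Under the norm restrictions above, the values of $\Pi_Sg_l$ for which $r_l>0$ and $\|x^l_S\|\le\delta hr_l$ form a set of diameter at most $4\kappa_S\delta$.*

**5. Upper count of chains.** Let $m\ge1$, $\Gamma\in\mathcal G_J$ and $\|\Pi_J\Gamma\|_F\le u$, with $1\le u\le U$. For $l<m$ and $S=\{j_{l+1},\dots,j_m\}$, (3.9) and (3.10) give

$$\|x^l_S\|\lesssim\mu^2r_l=(\kappa_J^2u^2h)\,hr_l.$$

Fix $(I-\Pi_J)\Gamma$ and the columns before $g_l$. By $(*)$, the vector $\Pi_Jg_l$ is confined to a set of $m$-dimensional volume $\lesssim u^l(\kappa_J^3u^2h)^{m-l}$. This also holds, trivially, for $l=m$. By Fubini's theorem, $\Pi_J\Gamma$ is confined to a set of volume $\lesssim u^{51}\kappa_J^{45}h^{\binom m2}$.

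Put $\chi_J=\|c_J\|/(h\|c\|)$. By (3.10) with $t=0$, that set is empty unless $\chi_J\le C\kappa_Ju$, for a constant $C$. We have $\mathbb P(\|\Pi_J\Gamma\|_F>U)\lesssim n^{-40}$. Splitting the remaining values into shells of width one gives

$$\mathbb P(\Gamma\in\mathcal G_J)\lesssim\kappa_J^{45}h^{\binom m2}\sum_{u=1}^\infty u^{51}e^{-(u-1)^2/2}\,1_{\{\chi_J\le C\kappa_Ju\}}+n^{-40}. \tag{3.12}$$

If $b$ is Gaussian, then $\chi_J=\|H_Jb\|/(h\|Hb\|)$ and

$$\mathbb P(\chi_J\le t)\lesssim(\kappa_Jt\tau)^m.$$

To see this, we may assume $\kappa_Jt\tau\le\frac12$. Then $\chi_J\le t$ implies $\|\Pi_Jb\|\le2\kappa_Jt\|H(I-\Pi_J)b\|$. The two sides are independent, and $\mathbb E\|H(I-\Pi_J)b\|^m\lesssim\tau^m$. Averaging over $b$ thus bounds the main term of (3.12) by $O(\kappa_J^{57}\tau^mh^{\binom m2})$.

Put $\lambda=1$ for fixed $b$ and $\lambda=\tau$ for Gaussian $b$. Sum over $J$ and use (3.6). Apart from errors $O(n^{-34})$, the mean numbers of chains of lengths $1,\dots,6$ are at most constant multiples of

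$$\lambda n,\quad\lambda^2\tau n^{3/2},\quad\lambda^3\tau^3n^{3/2},\quad\lambda^4\tau^6n,\quad\lambda^5\tau^{10},\quad\lambda^6\tau^{15}n^{-3/2}. \tag{3.13}$$

**6. Lower count of chains.** Call a chain *robust* if all its entries have modulus at least $n^{-14}\|c\|$. We show that

$$\mathbb E\,\#\{\text{robust }J\text{-chains}\}\gtrsim h^{m-1}\quad\text{if }m\in\{1,2\},\ \kappa_J\le2L,\ \chi_J\le1. \tag{3.14}$$

Scale so that $\|c\|=1$. By (2.1), $\|H(I-\Pi_J)\Gamma\|\le\tau+o(1)$ with probability $1-o(1)$. Fix such a component of $\Gamma$. We shall keep $\Pi_J\Gamma$ bounded, so that $\|H\Gamma\|<\theta$.

Write $\xi=\Pi_Jg_1$. Then $x^1_J=c_J+r_1(\xi)H_J\xi$, where $r_1$ is continuous and at least $\frac12$. Let $\mathcal R\subset\mathbb R^J$ be defined by

$$v_{j_1}c_{j_1}<0,\qquad h\le|v_{j_1}|\le2h,\qquad\text{and, if }m=2,\quad0<|v_{j_2}|\le h^2.$$

Let $H_J^+$ be the pseudoinverse. For $v\in\mathcal R$, the map $\xi\mapsto H_J^+(v-c_J)/r_1(\xi)$ sends the ball of radius $16L$ in the range of $\Pi_J$ into itself. By Brouwer's theorem it has a fixed point, and there $x^1_J=v$. By (3.11), the map $\xi\mapsto x^1_J$ has Lipschitz constant $O(h)$ on this ball. Hence $\xi$ lies in the ball and $x^1_J\in\mathcal R$ with probability $\gtrsim h^{-m}\operatorname{vol}\mathcal R\asymp h^{m-1}$. This gives (3.3) at level one.

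If $m=2$, put $j=j_2$. For the values of $\xi$ just found, (3.8) and (3.9) give $r_2\asymp d_2\asymp h$ and

$$x^2_j=r_2(Hg_2)_j+O(h^2).$$

So (3.3) holds at level two if $(Hg_2)_j$ has the sign opposite to $x^1_j$ and modulus at least a large constant times $h$. Row $j$ of $H$ has norm at least $h/(2L)$. This event therefore has conditional probability $\gtrsim1$, even with $\Pi_Jg_2$ kept bounded.

Finally, apply $(*)$ with $S=\{i\}$ and $\delta=n^{-10}$, for every $i$ and $l\le m$. After discarding probability $O(n^{-8})$, we have $|x^l_i|>n^{-10}hr_l\gtrsim n^{-13}$ for all $i$ and $l$. Now (3.6) gives (3.14).

**7. Successors.** The *successor* of a chain of length $m$ is $x^+=x(w^m)$. Put $y^+=T_{w^m}x^+$. Let $\hat x(k,w)$ be the result of $\lceil100\log n/\log(1/\theta)\rceil$ iterations of $x\mapsto c+HG\psi_{k,w}(x)$, starting from $0$. It depends on $w$ only through $w_k,\dots,w_n$.

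Call a chain of length $m\le5$ *ordinary* if it has the following two properties.

(a) $\|HGv\|<\theta\|v\|$ for all nonzero $v\in\operatorname{span}(y^1,\dots,y^m,y^+)$.

(b) Each $x^l$ with $1\le l\le m$ is within $n^{-90}\|c\|$ of $\hat x(j_l,z^l)$. Moreover, $x^+$ is within $n^{-90}\|c\|$ of $\hat x(k,w^m)$ whenever no index below $k$ is in discord at $w^m$.

We claim that for each $J$ with $|J|\le5$,

$$\mathbb E\,\#\{J\text{-chains that are not ordinary}\}\lesssim n^{-24}. \tag{3.15}$$

In view of (3.7), we replace $G$ by $G^*$. With $w=w^m$, the vector $v=(I-P_m)y^+$ then satisfies

$$v=(I-P_m)R_wT_wc+K_w\tilde Gv.$$

Given $\Gamma$, take the query space of $\tilde G$ that Proposition 2.2(ii) provides for this equation. Fix one of the at most $n+5$ iterations occurring in (b), with map $\psi$ and iterates $\hat x^t$. Add the vectors $(I-P_m)\psi(\hat x^t)$ to the query space. The resulting query space $W'$ is orthogonal to $y^1,\dots,y^m$. Put $W=W'+\operatorname{span}(y^1,\dots,y^m)$.

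With $Q'$ as in Proposition 2.2(i), and any fixed $Q'$ when $\Gamma\notin\mathcal G_J$, the matrix $(\Gamma,\tilde GQ')$ is Gaussian. By (2.1) and Proposition 2.2(ii), outside an event of probability $O(n^{-50})$,

$$\|HG^*|_W\|\le\tau+o(1),\qquad\|HG^*\|\le n,\qquad\operatorname{dist}(v,W')\le n^{-100}\|v\|.$$

Every $y\in\operatorname{span}(y^1,\dots,y^m,y^+)$ is then within $n^{-100}\|y\|$ of $W$. Consequently,

$$\|HG^*(y-y')\|\le(\tau+o(1))\|y-y'\|+n^{-99}\|y\|\qquad(y'\in W).$$

Taking $y'=0$ proves (a).

The vector $x$ that (b) compares with our iteration satisfies $x=c+HG^*\psi(x)$, with $\psi(x)$ in the span appearing in (a). Thus $\|x\|\le\|c\|/(1-\theta)$, and

$$\|\hat x^{t+1}-x\|\le\theta\|\hat x^t-x\|+n^{-99}\|x\|.$$

This gives the bound required in (b). A union bound over the $n+5$ iterations, followed by (3.7), proves (3.15).

**8. The run of the algorithm.**

*8.1. Genericity.* Almost surely every $x(z)$ exists and has no zero entry. Indeed, $HG$ has a density, and these are polynomial nonvanishing conditions that hold when $HG$ is replaced by $0$.

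Almost surely we also have the following. If $j_1>\dots>j_m$ and, for each $l<m$, $z^{l+1}$ agrees with $z^l$ above $j_l$ but not at $j_l$, then the vectors $T_{z^l}x(z^l)$ are independent. Again one example suffices. Replace $HG$ by $te_{j_m}e_{j_m}^T$ and consider the rows indexed by $J$. After rescaling, the row $j\ne j_m$ is $(z^1_j,\dots,z^m_j)$, and the row $j_m$ tends to $(1,\dots,1)$ as $t\to\infty$. In the limit, the differences of consecutive columns vanish in row $j_m$ and form a nonsingular triangular matrix in the other rows. So the limit matrix is nonsingular.

Let $\mathcal E$ be the event that these generic properties hold, there is no chain of length $6$, and all shorter chains are ordinary. By (3.13), (3.15) and $\tau\ge1/n$,

$$\mathbb P(\mathcal E^c)\lesssim\tau^{15}n^{-3/2}. \tag{3.16}$$

Assume $\mathcal E$ for the rest of this part. We shall twice use the following consequence of (a), a local version of Rohn's argument in [11, Proposition 2.4].

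$(**)$ *If $x=c+HGy$ and $x'=c+HGy'$, with $y,y'$ in the span in (a) and $|y-y'|\le|x-x'|$, then $x=x'$.*

*8.2. Each iteration yields a chain.* We show by induction that the current sign vector is $w^m$ for some chain. Initially this is the empty chain.

Suppose that the current chain is a $J$-chain and that $k$ is selected. If $k=j_l$ for some $l$, then $w^m$ agrees with $z^l$ above $k$ and differs from it at $k$. Both $y^+$ and $y^l$ are positive below $k$ and negative at $k$. Hence $|y^+-y^l|\le|x^+-x^l|$, while $x^+_kx^l_k<0$. This contradicts $(**)$, so $k\notin J$.

Let $j_1,\dots,j_p$ be the elements of $J$ greater than $k$, and put $J'=\{j_1,\dots,j_p,k\}$. The vector $w^m$ agrees with $w^p$ from $k$ on, and with $\operatorname{sgn}x^+$ below $k$. Thus $(x^1,\dots,x^p,x^+)$ satisfies (3.2) and (3.3) for $J'$. Independence follows from part 8.1, and (3.4) follows from (a). So this tuple is a $J'$-chain. Its length is at most $5$, and its last vector $w^{p+1}$ is the next sign vector.

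*8.3. The algorithm does not give up.* By Cramer's rule, $x_k(z)\det(A+BT_z)$ does not depend on $z_k$. If reversing $z_k$ changed the sign of the determinant, it would change the sign of $x_k$. The last vector of the new chain and its successor would then contradict $(**)$.

Next, $\sum_{j\in J'}2^j>\sum_{j\in J}2^j$, so no index set occurs twice. Only $2^{n-k}$ sets have least element $k$, and therefore $k$ is selected at most $2^{n-k}$ times.

Hence the algorithm finds a solution, and $N$ is at most the number of chains of lengths $1,\dots,5$. Since $n^2\,\mathbb P(\mathcal E^c)\lesssim\tau n$, (3.13) and (3.16) prove (i) and the upper bound in (iii).

**9. Lower bounds for the run.** For each $J$ there is at most one robust ordinary $J$-chain. Indeed, by (b) and induction on $l$, two such chains have the same $z^l$, and hence the same $x^l$. So (3.14)–(3.16) give, under the assumptions of (3.14),

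$$\mathbb P(\mathcal E\text{ holds and a robust }J\text{-chain exists})\gtrsim h^{m-1}. \tag{3.17}$$

On this event the algorithm passes through that chain. Consider the first moment at which no index below $j_1$ is in discord. Only indices below $j_1$ have been reversed so far. By (b), the current $x$ and $x^1$ are both within $n^{-90}\|c\|$ of $\hat x(j_1,w^0)$. By robustness they have the same signs. Thus the current sign vector is $z^1$, and $j_1$ is selected. If $m=2$, the same argument, started from $w^1$, shows that $j_2$ is selected at $z^2$.

Different sets $J$ yield different iterations, because $j_m$ is the selected index and $j_1$ is the largest index selected so far. There are at most $n^2$ sets of size one or two. Hence $\mathbb E\bar N$ is at least the sum of the probabilities in (3.17).

For (ii), choose $c=(h/2,\dots,h/2,1)^T$. Every $J$ of size one or two avoiding $n$ has $\chi_J\le1$. By Markov's inequality, a fixed fraction of these sets has $\kappa_J\le2L$. Thus $\mathbb E\bar N\gtrsim n+n^2h=n+\tau n^{3/2}$.

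For (iii), let $m\in\{1,2\}$. For at least half of the $m$-sets $J$, the mean of $\kappa_{J\cup\{i\}}^{60}$ over $i\notin J$ is at most $2L^{60}$. For such $J$, at least half of these $i$ satisfy $\kappa_{J\cup\{i\}}\le2L$. Hence $\kappa_J\le2L$, and the corresponding rows of $H$ have distance at least $h/(2L)$ from the row space of $H_J$. It follows that $\|H(I-\Pi_J)\|_F\gtrsim\tau$.

By the Paley–Zygmund inequality, $\|H(I-\Pi_J)b\|\gtrsim\tau$ with probability at least $3/16$. This event is independent of $\Pi_Jb$. Moreover, $\chi_J\le1$ whenever $(2L+1)\|\Pi_Jb\|\le\|H(I-\Pi_J)b\|$. Thus $\mathbb P(\chi_J\le1)\gtrsim\tau^m$. Averaging (3.17) over $b$ gives

$$\mathbb E\bar N\gtrsim\tau n+\tau^2n^2h=\tau n+\tau^3n^{3/2}.\qquad\square$$

## 4. Fully random equations

A Gaussian matrix is badly conditioned, but the quantity $\kappa(A)$ stays bounded in probability.

**PROPOSITION 4.1.** *For each $\delta>0$ there is an $L$ such that, for all large $n$, a Gaussian $A$ satisfies*

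$$\sqrt n/L\le\|A^{-1}\|\le\|A^{-1}\|_F\le L\sqrt n\quad\text{and}\quad\kappa(A)\le L$$

*with probability at least $1-\delta$.*

*Proof.* The first bound follows from the convergence in distribution of $n\sigma_{\min}(A)^2$, proved in [5].

For an independent Gaussian vector $b$, the norm $\|A^{-1}b\|$ is distributed as $\|b\|/|g|$, with $g$ an independent standard normal variable. Given $A$, the Paley–Zygmund inequality shows that $\|A^{-1}b\|\ge\|A^{-1}\|_F/2$ with probability at least $3/16$. Hence $\eta=\|A^{-1}\|_F/\sqrt n$ satisfies $\mathbb P(\eta>t)=O(1/t)$.

Let $|J|=6$. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the columns of $A$ outside $J$. The columns of $V^TA$ indexed by $J$ form a Gaussian $6\times6$ matrix $Z$, and $(A^{-1})_J=Z^{-1}V^T$. So the least singular value of $(A^{-1})_J$ is $1/\|Z\|$.

Given the singular values of $A$, the squared norm of row $i$ of $A^{-1}/\eta$ is a fixed convex combination of the numbers $nO_{ik}^2$, where $O$ is Haar orthogonal. By Jensen's inequality, each of its moments is bounded uniformly in $n$. This controls the largest singular value of $(A^{-1})_J/\eta$.

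Thus $\mathbb E[\kappa(A)^{60}1_{\{\eta\le t\}}]$ is bounded in terms of $t$ alone. Markov's inequality finishes the proof. $\square$

**THEOREM 4.2.** *Let $A,G,b$ be independent and Gaussian, and let $B=\varepsilon G$, where $\varepsilon n^{3/2}\to\infty$ and $\varepsilon\sqrt{n\log n}\to0$.*

(i) *The sign accord algorithm finds a solution with probability tending to one.*

(ii) *For each $\delta>0$ and all large $n$, with probability at least $1-\delta$ over $A$,*

$$\mathbb E[\bar N\mid A]\asymp\varepsilon n^{3/2}+\varepsilon^3n^3,$$

*with constants depending only on $\delta$.*

(iii) *If also $\varepsilon n\to\infty$, then with probability tending to one the determinants $\det(A+BT_z)$ take both signs. In particular, $[A-|B|,A+|B|]$ is singular.*

*Proof.* On the event of Proposition 4.1 we have $\tau\asymp\varepsilon\sqrt n\to0$, and (3.1) holds for large $n$. Since $\delta$ is arbitrary, Theorem 3.1 gives (i) and (ii).

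For (iii), work on the same event. Write $H=-\varepsilon A^{-1}=\sigma vu^T+H'$, where $\sigma vu^T$ is the leading term of the singular value decomposition. Then $\sigma\sqrt n\to\infty$, and $v$ may be taken uniform on the unit sphere.

Put $g=G^Tu$ and $z_i=\operatorname{sgn}(g_iv_i)$. Since $H'u=0$, the matrix $M=H'GT_z$, given $A$ and $g$, is distributed as $H'$ times a Gaussian matrix. We have

$$\frac{\det(A+BT_z)}{\det A}=\det(I-M)\,\big(1-\sigma g^TT_z(I-M)^{-1}v\big).$$

The first factor has mean $1$, and second moment $1+o(1)$ by Proposition 2.1. So it tends to $1$ in probability. By Proposition 2.2, $\|(I-M)^{-1}v-v\|\to0$ in probability. Also $\|g\|/\sqrt n\to1$ and $g^TT_zv/\sqrt n=\sum_i|g_iv_i|/\sqrt n\to2/\pi$ in probability. The displayed ratio is therefore negative with probability tending to one.

On the other hand, $\det(A+B)/\det A=\det(I-HG)$ tends to $1$ in probability, again by Proposition 2.1. $\square$

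The ratios $\det(A+BT_z)/\det(A-B)$ are the principal minors of $(A-B)^{-1}(A+B)$, the matrix of the equivalent linear complementarity problem. In case (iii) this is not a P-matrix. So the success asserted in (i) follows neither from Rohn's theorem nor from Murty's.

## 5. Comparison with Rohn's test

The test in [11, Section 5] uses the model of Theorem 4.2, with uniform instead of normal entries, $n=500$ and $\varepsilon=0.01$. It found a solution in 877 of 1000 cases and averaged about 61 iterations.

Within the range of Theorem 4.2, the mean has order $n$ only when $\varepsilon\asymp n^{-2/3}$. It is sublinear below this scale and superlinear above it. Since $500^{-2/3}\approx0.016$, the test lies close to that scale. This suggests that the reported ratio reflects the chosen parameters rather than a linear law. The comparison is only indicative, because our results are asymptotic and do not determine the constants. They also do not cover uniform entries, $\tau\ge1$, or fixed $\varepsilon$ with Gaussian $A$ as $n\to\infty$.

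## REFERENCES

[1] I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *Journal of the ACM*, 32:871–895, 1985.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken, 2009.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

[4] C. Chen and Y. Xia. Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763, 2026.

[5] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9:543–560, 1988.

[6] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi. Pivoting in linear complementarity: two polynomial-time cases. *Discrete & Computational Geometry*, 42:187–205, 2009.

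[7] P. J. Forrester. Dualities in random matrix theory. arXiv:2501.07144, 2025.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

[9] D.-Z. Liu and L. Zhang. Phase transition of eigenvalues in deformed Ginibre ensembles. arXiv:2204.13171, 2022.

[10] K. G. Murty. Note on a Bard-type scheme for solving the complementarity problem. *Opsearch*, 11:123–130, 1974.

[11] J. Rohn. An algorithm for solving the absolute value equation. *Electronic Journal of Linear Algebra*, 18:589–599, 2009.

[12] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28:446–476, 2006.

[13] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

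[14] M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, 35:173–192, 1986.
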